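# A short proof of the convergence theorem for the fuzzy subspace clustering (FSC) algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Gan and Wu that an FSC iteration sequence either ends in the solution set $S$ or has a limit point there. One chain of inequalities shows that the updated centers and weights are jointly the unique minimizer of the objective function for the current partition. The theorem follows because there are finitely many partitions. The proof also shows that, however ties are broken, the centers and weights are eventually constant and all but finitely many iterates lie in $S$.

*Keywords:* Clustering; Subspace clustering; Feature weighting; Finite convergence; Bernoulli's inequality

## 1. Introduction

A cluster in a high dimensional data set is often concentrated in only a few of the dimensions, and subspace clustering seeks these dimensions along with the clusters. The fuzzy subspace clustering (FSC) algorithm of Gan et al. [1] gives each cluster its own vector of dimension weights and updates the centers, the weights and the partition in turn. Gan and Wu [2, Theorem 14] proved that it converges by means of Zangwill's theorem [3]. Their proof solves three minimization problems and then verifies strict descent, closedness of a point-to-set map and compactness.

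A shorter route is known for related algorithms. Selim and Ismail [4] deduced the finite convergence of $k$-means from descent and the finiteness of the set of partitions, and Huang et al. [5] extended the argument to weighted variables. The closest and shortest version known to us is that of de Amorim and Makarenkov [6, Theorem 1] for Minkowski weighted $k$-means. They treat the three updates separately, obtain the centers from strict convexity and coercivity, and take the optimality of the weight formula as known (it is usually derived with a Lagrange multiplier, as in Ref. [7]). Their argument shows that the objective function stops changing. To reach the theorem of Gan and Wu in this way, one must still prove that the weight formula gives the unique minimizer and then follow the case of equality through the separate updates. The latter needs care, since the optimal centers are not unique when a weight is zero.

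In this paper we treat the center and weight updates as a single step. One displayed line, Eq. (A.2), then gives existence, optimality and uniqueness for both, zero weights included, and supplies both strict inequalities in the definition of $S$. No multipliers, coercivity, closed maps or compactness are needed. The counting of partitions is due to Selim and Ismail, and the elimination of centers or weights from the objective function appears in Refs. [4,6]. Our contribution is to reduce the rest of the proof to that line. No result of the cited papers is assumed.

## 2. The FSC algorithm

We follow the notation of Ref. [2]. Fix data $D=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^d$, an integer $2\le k<n$, and real numbers $\alpha>1$ and $\varepsilon>0$. The algorithm has three variables:

- a partition $U=(u_{ji})\in M_k$, where $M_k$ is the finite set of binary $k\times n$ matrices with exactly one 1 in each column and at least one in each row;
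- weights $W=(w_{jh})\in M_{fk}$, where $M_{fk}$ is the set of non-negative $k\times d$ matrices whose rows sum to 1;
- centers $Z=(z_{jh})\in\mathbb R^{kd}$.

Its objective function is

$$E(W,Z,U)=\sum_{j=1}^k\sum_{h=1}^d w_{jh}^\alpha\Big(\varepsilon+\sum_{i=1}^n u_{ji}(x_{ih}-z_{jh})^2\Big).\tag{1}$$

We write $P$ for a pair $(W,Z)\in M_{fk}\times\mathbb R^{kd}$.

Given $U\in M_k$, the algorithm computes new centers and then new weights by

$$n_j=\sum_{i=1}^n u_{ji},\qquad z^*_{jh}=\frac1{n_j}\sum_{i=1}^n u_{ji}x_{ih},\tag{2a}$$

$$c_{jh}=\varepsilon+\sum_{i=1}^n u_{ji}(x_{ih}-z^*_{jh})^2,\qquad w^*_{jh}=\frac{c_{jh}^{-1/(\alpha-1)}}{\sum_{l=1}^d c_{jl}^{-1/(\alpha-1)}}.\tag{2b}$$

All $n_j$, $c_{jh}$ and $w^*_{jh}$ are positive, and $W^*\in M_{fk}$. The pair $(W^*,Z^*)$ depends on $U$ alone, and we denote it by $\Phi(U)$.

Given $P=(W,Z)$, the algorithm assigns each $\mathbf x_i$ to a cluster $j$ for which $d_{ji}=\sum_h w_{jh}^\alpha(x_{ih}-z_{jh})^2$ is least. Let $G(P)$ be the set of all $U\in M_k$ obtained in this way, with ties broken arbitrarily. Apart from a term independent of $U$, the value $E(P,U)$ is the sum over $i$ of the chosen $d_{ji}$. Hence

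$$E(P,U)\le E(P,U')\qquad\text{for all }U\in G(P),\ U'\in M_k.\tag{3}$$

**Definition 1.** An *FSC iteration sequence* $(P^{(r)},U^{(r)})$, $r=0,1,\dots$, starts from any $P^{(0)}\in M_{fk}\times\mathbb R^{kd}$ and satisfies

$$U^{(r)}\in G(P^{(r)}),\qquad P^{(r+1)}=\Phi(U^{(r)}).\tag{4}$$

It either runs forever or *terminates* at a term from which the next step leaves $E$ unchanged, for example by reproducing that term.

Eq. (4) is the iteration of the map $T_{\alpha,\varepsilon}$ of Ref. [2]. Empty clusters and the stopping test are discussed in Section 5.

## 3. Bernoulli's inequality

Our only analytic tool is the following form of Bernoulli's inequality.

**Lemma 2.** *If $\alpha>1$, $v>0$ and $w\ge0$, then*

$$w^\alpha\ge v^\alpha+\alpha v^{\alpha-1}(w-v),$$

*with equality only for $w=v$.*

**Proof.** The left side minus the right side vanishes at $w=v$, and its derivative $\alpha(w^{\alpha-1}-v^{\alpha-1})$ has the sign of $w-v$. $\square$

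## 4. Convergence of FSC

The solution set $S$ of Ref. [2] consists of the triples $(W,Z,U)\in M_{fk}\times\mathbb R^{kd}\times M_k$ such that

$$E(W,Z,U)\le E(W,Z,U')\quad\text{for all }U'\in M_k,\tag{5a}$$

$$E(W,Z,U)< E(W',Z,U)\quad\text{for all }W'\in M_{fk}\setminus\{W\},\tag{5b}$$

$$E(W,Z,U)< E(W,Z',U)\quad\text{for all }Z'\in\mathbb R^{kd}\setminus\{Z\}.\tag{5c}$$

We need one proposition, which is proved in Appendix A.

**Proposition 3.** *If $U\in M_k$ and $P\ne\Phi(U)$, then $E(\Phi(U),U)<E(P,U)$.*

**Theorem 4.** *Let $U\in G(P)$, $\hat P=\Phi(U)$ and $\hat U\in G(\hat P)$. Then $E(\hat P,\hat U)\le E(P,U)$. If equality holds, then $\hat P=P$ and $(P,U)\in S$.*

**Proof.** By Eq. (3) and Proposition 3,

$$E(\hat P,\hat U)\le E(\hat P,U)\le E(P,U),$$

and equality forces $P=\hat P=\Phi(U)$. In that case Eq. (5a) is Eq. (3), while Eqs. (5b) and (5c) are instances of Proposition 3. $\square$

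**Theorem 5** (*Convergence of FSC*). *An FSC iteration sequence that terminates does so at a point of $S$. For one that does not terminate, there is an $r_0$ such that*

$$P^{(r)}=P^{(r_0)}\quad\text{and}\quad(P^{(r)},U^{(r)})\in S\qquad\text{for all }r\ge r_0,\tag{6}$$

*and some subsequence is constant and therefore converges to a point of $S$.*

**Proof.** The first statement is the equality case of Theorem 4. Suppose that the sequence is infinite. For $r\ge1$ its term $(\Phi(U^{(r-1)}),U^{(r)})$ is determined by two elements of $M_k$, so it has only finitely many distinct terms. The values $E(P^{(r)},U^{(r)})$ are non-increasing by Theorem 4, hence constant from some $r_0$ on, and the equality case gives Eq. (6). Finally, some term occurs infinitely often, and by Eq. (6) it lies in $S$. $\square$

Theorem 5 contains Theorem 14 of Ref. [2], for every starting point and every way of breaking ties. The assumption made there that $D$ has at least $k$ distinct points is not used.

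## 5. Numerical examples

Two examples explain the conventions in Definition 1. They play no part in the proof. In both $d=1$, so all weights equal 1.

### 5.1. Empty clusters

Let $D=\{0,1,15,16,17,30\}$, $k=3$ and $Z^{(0)}=(0,1,30)$. The first partition is $\{0\},\{1,15\},\{16,17,30\}$, which gives $Z^{(1)}=(0,8,21)$. No data point has 8 as its nearest center, so $G(P^{(1)})$ is empty and the next iterate is undefined.

The theorem of Ref. [2], like Theorem 5, is thus a statement about runs whose iterates exist. This proviso is easily removed, because the only property of $G$ that we used is Eq. (3). Whenever $G(P)$ is empty, replace it by the set of minimizers of $E(P,\cdot)$ over $M_k$. The iteration is then always defined, and the proof applies unchanged.

### 5.2. Ties

Algorithm 1 of Ref. [2] halts when two consecutive iterates have the same objective value, and it returns the later one. By Theorem 4, the earlier one lies in $S$ and the two have the same weights and centers. If ties are broken by a fixed rule, such as the least index, then the two iterates coincide and the output lies in $S$.

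Without such a rule, the earlier iterate should be returned, as in Definition 1. Let $D=\{0,2,3\}$, $k=2$ and $Z^{(0)}=(2,3)$. A possible run has $Z^{(1)}=Z^{(2)}=(1,3)$, with partition $\{0,2\},\{3\}$ for $r=0,1$ and partition $\{0\},\{2,3\}$ for $r=2$. The objective value is $2\varepsilon+2$ for both $r=1$ and $r=2$. However, the last iterate is not in $S$, since moving its centers to $(0,\tfrac52)$ lowers the value to $2\varepsilon+\tfrac12$. Li et al. [8] use a tie of the same kind to show that $k$-means need not reach a local optimum.

## 6. Conclusions

The convergence theorem for FSC follows from two facts: each partition has a unique best pair of weights and centers, which the algorithm computes, and there are finitely many partitions. These facts also show that the weights and centers stop changing after finitely many steps. The argument does not explain why the numbers of iterations observed in Ref. [2] are so small.

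## Appendix A. Proof of Proposition 3

Let $P=(W,Z)$ and $\Phi(U)=(W^*,Z^*)$. Eqs. (2a) and (2b) give

$$\sum_{i=1}^n u_{ji}(x_{ih}-z^*_{jh})=0,\qquad c_{jh}(w^*_{jh})^{\alpha-1}=\lambda_j,\tag{A.1}$$

where $\lambda_j=\big(\sum_l c_{jl}^{-1/(\alpha-1)}\big)^{1-\alpha}$ does not depend on $h$. Then

$$E(P,U)=\sum_{j,h}w_{jh}^\alpha\big(c_{jh}+n_j(z_{jh}-z^*_{jh})^2\big)\ \ge\ \sum_{j,h}c_{jh}w_{jh}^\alpha\ \ge\ \sum_{j,h}c_{jh}(w^*_{jh})^\alpha=E(\Phi(U),U).\tag{A.2}$$

The first equality comes from expanding the squares in Eq. (1) about $z^*_{jh}$, where the cross terms vanish by Eq. (A.1). The first inequality drops non-negative terms. The second is Lemma 2 with $w=w_{jh}$ and $v=w^*_{jh}$, multiplied by $c_{jh}>0$ and summed. By Eq. (A.1) its linear terms add up to $\alpha\sum_j\lambda_j\sum_h(w_{jh}-w^*_{jh})$, which is zero because the rows of $W$ and $W^*$ sum to 1.

If $W\ne W^*$, the second inequality is strict. If $W=W^*$, then all weights are positive and $Z\ne Z^*$, so the first is strict. $\square$
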